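# The Information Profile of a Transductive Learner and the Optimal Number of Test Points

Claude

*Autonomous unpublished manuscript*

**Abstract**

The mutual information bound for transductive learning is governed by two factors. One is $1/m+1/u$, where $m$ and $u$ are the numbers of training and test points. The other is the information that the hypothesis carries about the split. Additional test points lower the first factor and raise the second, and we determine this trade-off. We first show that, for every learner, the information about the training set within a pool containing $v$ test points is concave in $\log(m+v)$. Up to an explicit error, this is the only constraint. We deduce that $v=\lceil(e-1)m\rceil$ gives a squared bound within a factor $e/(e-1)+O(1/m)$ of the best choice of $v$, for all learners at once. Both the ratio $e-1$ and the factor are asymptotically optimal. We then split the information of any inductive learner exactly into a sample compression term and a residual, which identifies the limiting slope as the expected number of memorized examples. Finally, we obtain the exact entropy contraction constants of sampling without replacement.

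## 1 Introduction

In transductive learning [18], a set of $m+u$ examples is split at random. The learner sees all features and $m$ labels, and predicts the remaining $u$ labels. Tang and Liu [17] proved that the expected gap between test and training error is at most of order
$$\sqrt{\left(\tfrac1m+\tfrac1u\right)I(Z;W)},$$
where $Z$ is the split and $W$ is the hypothesis. They also remarked that the inductive bound of Xu and Raginsky [20] corresponds to $u=\infty$.

Their analysis takes $u$ as given. However, the expected gap does not change if we evaluate the same learner on only $v\le u$ randomly chosen test points. Each $v$ therefore gives a valid bound on the same quantity. Its information term $I_v$ measures how well $W$ identifies the training set within a pool of $m+v$ points. We call the sequence $(I_v)$ the *information profile*. It runs from leave-one-out conditional mutual information (CMI) at $v=1$ to the term of [17] at $v=u$.

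The choice of $v$ matters. For the standard threshold learner, both ends of this range lose an unbounded factor (Section 5). Optimizing over $v$ directly is impractical, since even one value $I_v$ is hard to compute. This leads to our question: *which sequences can be information profiles?*

First, we prove that every profile is concave in $\log(m+v)$, and that every nondecreasing concave function of admissible slope is approximately a profile. Second, we find the number of test points that is best in the worst case over learners. Third, we describe the profile as $v\to\infty$, including when the inductive mutual information is infinite. Our main contributions are:

- A sharp concavity law for arbitrary transductive learners, with a converse (Theorems 1 and 2).
- A learner-independent rule: the training set should be a $1/e$ fraction of the pool. Its competitive ratio $e/(e-1)$ is asymptotically optimal (Theorem 3).
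- A canonical set of memorized examples for every inductive learner, and an exact formula for the profile in terms of it (Theorem 4).

## 2 Related Work

**Information-theoretic Generalization Theory.** Mutual information bounds originate in [14, 20]. CMI was introduced in [16], and its leave-one-out form in [6, 12]. For finite hypothesis spaces, [7] shows that CMI with $k$ candidates per training example tends to the mutual information as $k\to\infty$. The closest work is that of Lu, Frey, Kuijper and Zhu [11]. They derive inductive bounds with any number of held-out points, optionally divided into blocks, and connect them to mutual information bounds in the limit. They describe the search for the best parameters as intractable. We solve the choice of hold-out size for the undivided bound, up to the optimal factor.

**Entropy Contraction.** Cryan, Guo and Mousa [4] showed that passing from a $k$-set to a random $j$-subset contracts relative entropy by $j/k$, for strongly log-concave reference measures. We use their reduction to pairs by the chain rule. Caputo and Salez [3] improved the constant for the uniform measure. Bristiel and Caputo [2, Theorem 1.1] found its exact value when the $k$-set omits a single element. The case $j=1$ is dual to comparing an elementary symmetric mean with a power mean. We recall the optimal exponent for that comparison from the literature on Maclaurin's inequality (see [19]), so we claim no novelty for $j=1$. Lemma 1 proves the instance we need directly. Its extremal distributions are those of the entropy–coincidence problem of [8].

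**Transductive Learning and Sample Compression.** Transductive PAC-Bayesian bounds were developed in [5, 1], and [5] applies them to compression schemes [10]. Bounds combining a compression set with a divergence term appear in [9]. Those works assume a compression scheme and obtain an upper bound. Theorem 4 extracts a compression set from an arbitrary learner and gives an identity. Its leading coefficient is analogous to Rényi's information dimension [13].

## 3 Preliminaries

### 3.1 Notations

Logarithms are natural unless a base is shown. We write $[n]=\{1,\dots,n\}$ and $y^+=\max(y,0)$. The subvector of $x$ indexed by $c$ is $x_c$, and $x_{-i}$ omits coordinate $i$. The uniform law on a finite set that is clear from context is $\mathsf U$. The example space $\mathcal Z$ and the hypothesis space $\mathcal W$ are standard Borel.

### 3.2 Transductive Learning

Let $D=(X_1,\dots,X_n)$ be a fixed or random list of labeled examples, with $n=m+u$ and $m,u\ge1$. An independent uniform permutation $Z$ selects the set $T\subset[n]$ of $m$ training indices. The learner is an arbitrary kernel $P_{W|Z,D}$. For a loss with values in $[0,B]$, let $\mathcal E$ be the mean loss of $W$ outside $T$ minus its mean loss on $T$. For fixed $D$, Theorem 1 of [17] states that
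$$|\mathbb E\,\mathcal E|\le\sqrt{\frac{C_{m,u}}2\Big(\frac1m+\frac1u\Big)I(Z;W)},\qquad C_{m,u}=B^2\,\frac{m+u}{m+u-\frac12}\cdot\frac{\max(m,u)}{\max(m,u)-\frac12}.\tag{1}$$

Averaging the kernel over the permutations that yield the same $T$ preserves the law of $\mathcal E$. It replaces $I(Z;W)$ by $I(T;W)$, which is no larger. We therefore assume throughout that the learner depends on $Z$ only through $T$.

**Definition 1 (Information Profile).** Let $G_0=T$. Obtain $G_{v+1}$ by adding to $G_v$ a uniform element of $[n]\setminus G_v$, using fresh randomness. For $0\le v\le u$, define
$$I_v=I(T;W\mid G_v,D),\qquad \tau_v=\log\Big(1+\frac vm\Big).$$
For $v\ge1$, let $\beta_v=(\frac1m+\frac1v)I_v$.

Thus $I_0=0$ and $I_u=I(Z;W\mid D)$. Given $(G_v,D)$, the set $T$ is a uniform $m$-subset of $G_v$. Also, the mean loss on $G_v\setminus T$ is unbiased for the test error. Applying Eq. (1) conditionally and using Jensen's inequality gives
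$$|\mathbb E\,\mathcal E|\le\sqrt{C_{m,v}\,\beta_v/2}\qquad(1\le v\le u).\tag{2}$$
Since $1\le C_{m,v}/B^2\le(1-\frac1{2m})^{-2}$, comparing these bounds amounts to comparing the $\beta_v$, up to a factor $1+O(1/m)$.

We speak of an *inductive learner* when the examples are i.i.d. with some law $\mu$, and $W$ is drawn from a symmetric kernel applied to the training sample $S$ alone. Examples outside $G_v$ are then irrelevant, so $I_v=I(T;W\mid D)$ for a list $D$ of $m+v$ examples. The profile is thus defined for all $v$, and we take $u=\infty$. Note that $I_v\le I(T,D;W)=I(S;W)$. With $\beta_\infty=I(S;W)/m$ and $C_{m,\infty}=B^2$, Eq. (2) at $v=\infty$ is the bound of [20].

## 4 Information Profiles of Transductive Learners

### 4.1 Establishing Concavity on the Logarithmic Scale

**Theorem 1.** *For every learner, the slopes*
$$\kappa_v=\frac{I_{v+1}-I_v}{\tau_{v+1}-\tau_v}\qquad(0\le v<u)$$
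*are nonnegative and nonincreasing. In particular, $I_v$ is nondecreasing and $I_v/\tau_v$ is nonincreasing.*

The scale cannot be improved. Consider the *pointer learner*, which returns one uniformly chosen training example. If the examples are distinct, then $I_v=\log(m+v)-\log m=\tau_v$. So if all profiles are concave in some other increasing scale, then $\tau_v$ is concave in that scale, and the claim already follows from Theorem 1.

The next result shows that concavity is essentially the only constraint.

**Theorem 2.** *Let $k\in[m]$, and let $\phi$ be a nondecreasing concave function on $[0,\infty)$ with $0\le\phi(t)\le kt$. There is an inductive learner such that, for all $v\ge0$,*
$$\phi(\tau_v)-\log2\;\le\; I_v\;\le\;\phi(\tau_v+k/m)+\log2 .$$

In particular, $|I_v-\phi(\tau_v)|\le\log2+k^2/m$, uniformly in $v$.

Theorem 1 also relates two established notions of CMI. For $u=km$, the $k$-transductive supersample $\widetilde Z$ of [17] is a random ordered partition of the data into $m$ blocks of size $k+1$. An independent uniform selector $\sigma$ picks one training example from each block.

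**Corollary 1.** *If $u=km$, then*
$$I(\sigma;W\mid\widetilde Z,D)\;\le\; I(Z;W\mid D)\;\le\;\frac{\log(k+1)}{\log(1+1/m)}\,I_1 .$$
*The pointer learner attains equality in both places.*

For inductive learners and $k=1$, the left side is the CMI of [16]. It is thus at most $\log 2/\log(1+1/m)\approx m\log2$ times the leave-one-out CMI, and this constant is exact for every $m$.

### 4.2 Choosing the Number of Test Points

Let $\Gamma_m(v)$ be the least constant such that $\beta_v\le\Gamma_m(v)\,\beta_{v'}$ for every inductive learner and every $1\le v'\le\infty$. It is the worst-case cost of fixing $v$ in advance.

**Theorem 3.** *(a) Let $v^*=\min\{u,\lceil(e-1)m\rceil\}$. For every learner and every $m\ge1$,*
$$\beta_{v^*}\le\frac e{e-1}\,\inf_{1\le v\le u}\beta_v .$$

*(b) For integers $m,v\ge1$, put $\gamma_m(v)=\frac{m+v}v\max\big\{1,\frac{\tau_v}{(m+1)\tau_1}\big\}$. Then*
$$\Big(1-\log_2\Big(1+\tbinom{m+v}m^{-1}\Big)\Big)\gamma_m(v)\le\Gamma_m(v)\le\gamma_m(v).$$
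*Consequently, if $m\to\infty$ and $v/m\to\alpha\in[0,\infty]$, then*
$$\Gamma_m(v)\to\Big(1+\frac1\alpha\Big)\max\{1,\log(1+\alpha)\}.$$
*This limit has the unique minimizer $\alpha=e-1$, where it equals $e/(e-1)$.*

After taking square roots, the single bound at $v^*$ is within a factor $1.258+O(1/m)$ of every bound in Eq. (2). These include the leave-one-out bound, the bound of [17] and, for inductive learners, the bound of [20].

The customary choices are worse in the worst case. The ratio $\Gamma_m$ is about $m$ for $v=1$ and tends to $2$ for $v=m$, and it is unbounded as $v\to\infty$. The logarithmic scale is needed here: the constant of [4] gives only concavity in $v$, from which the same argument yields the factor $2$.

Theorem 3 compares hypothesis-level bounds with one another. It does not assert that they match the true gap. Nor does it cover evaluated CMI, where the observed variable changes with the pool.

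### 4.3 Connection with Sample Compression

Consider an inductive learner with training sample $S=(X_1,\dots,X_m)$. Let $P$ be the law of $(W,S)$. Let $Q_i$ be the law obtained by replacing $X_i$ with an independent copy while keeping $W$. The Lebesgue decomposition gives a set $E_i$ such that $Q_i(E_i)=0$ and $P|_{E_i^c}\ll Q_i$. This set is unique up to $P$-null sets.

**Definition 2 (Core).** The *core* of the learner is $K=\{i\in[m]:(W,S)\in E_i\}$. Its *residual information* is
$$\rho=\mathbb E\,\mathrm{D_{KL}}\big(P_{S_{K^c}\mid W,K,S_K}\,\big\|\,\mu^{m-|K|}\big)\in[0,\infty].$$

Informally, an example is in the core if the hypothesis and the other examples confine it to a $\mu$-null set.

**Theorem 4.** *For every inductive learner and every $v\ge0$,*
$$I_v=\mathbb E\log\frac{\binom{m+v}{|K|}}{\binom m{|K|}}+\rho_v,\tag{3}$$
*where $0=\rho_0\le\rho_1\le\cdots$, $\rho_v\to\rho$, and $\rho_v=o(\log v)$. Consequently,*
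$$\kappa_v\downarrow\mathbb E|K|,\qquad I_v-\mathbb E|K|\log v\;\to\;\rho-\mathbb E\log\frac{m!}{(m-|K|)!},\qquad I_v\uparrow I(S;W).$$

The first term in Eq. (3) is the information gained by pointing to $|K|$ training examples in the pool. The last limit confirms the remark of [17] with no restriction on $\mathcal W$ or on the kernel. The first two limits describe how the profile diverges when the core is nonempty. The core has a concrete description.

**Proposition 1.** *(a) If $W=A(S)$ is deterministic, then almost surely $i\in K$ exactly when*
$$\mu\{x:A(X_1,\dots,X_{i-1},x,X_{i+1},\dots,X_m)=A(S)\}=0.$$
*(b) If $W=\Phi(S_J)$ for a measurable map $\Phi$ and a random set $J\subseteq[m]$, then $K\subseteq J$ almost surely.*

The core of a deterministic learner thus consists of its irreplaceable examples, and every compression scheme that reproduces $W$ must retain them.

### 4.4 Entropy Contraction for Sampling without Replacement

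The proof of Theorem 1 works for each posterior separately, which gives the following.

**Corollary 2.** *Let $1\le j\le k<n$. Draw a $k$-subset of $[n]$ from any law $\nu$, and let $\nu_j$ be the law of a uniform $j$-subset of it. Then*
$$\mathrm{D_{KL}}(\nu_j\|\mathsf U)\le\frac{\log(1-j/n)}{\log(1-k/n)}\,\mathrm{D_{KL}}(\nu\|\mathsf U).$$
*Equality holds when $\nu$ is uniform on the $k$-subsets avoiding a fixed element.*

This determines, for all $j,k,n$, the uniform-measure constant estimated in [4, 3]. The case $k=n-1$ is the constant of [2, Theorem 1.1].

## 5 Applications

### 5.1 Semi-supervised Learning

The semi-supervised bound of [17] uses all $u$ unlabeled examples as the test set. By Theorem 4, this can be harmful even for a learner that ignores them. If $\mathbb E|K|>0$, then $\beta_u\sim\mathbb E|K|\log u/m$ as $u\to\infty$, although the expected gap does not depend on $u$.

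For example, let the features be uniform on $[0,1]$ and all labels positive. The learner returns the smallest consistent threshold, so $W$ is the largest training feature. By Proposition 1, the core is that one example. Given $W$, the other features are uniform on $[0,W]$. Hence $\rho=(m-1)\,\mathbb E\log(1/W)=1-1/m$, and
$$\tau_v\le I_v\le\tau_v+1-1/m.$$
At $v=\lceil(e-1)m\rceil$ we have $\tau_v\le1+\frac1{em}$, so $I_v\le2$. At $v=1$, the profile is the entropy of the event that the largest point is held out, which has probability $\frac1{m+1}$. Therefore
$$\beta_1\ge\frac{\log(m+1)}m,\qquad\beta_{\lceil(e-1)m\rceil}<\frac{3.2}m,\qquad\beta_\infty=\infty .$$

### 5.2 Transductive Graph Learning

In node classification, $m$ is often much smaller than the number of nodes $n$. Theorems 1 and 3 allow the learner to use the whole graph and all features, because the pool appears only in the analysis.

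For $u\ge\lceil(e-1)m\rceil$, replacing $\beta_u$ by $\beta_{v^*}$ loses at most the factor $e/(e-1)$. By Theorem 1 it gains at most a factor of order $\log(n/m)$, and this gain can occur. On a path, the learner that returns the rightmost labeled node has the profile of Section 5.1, since only ranks within the pool matter. For this learner $\beta_u\ge\log(n/m)/m$, whereas $\beta_{v^*}<3.2/m$ regardless of the size of the graph.

## 6 Conclusion

The information in the transductive generalization bound is concave in the logarithm of the pool size. For inductive learners, its limiting slope is the expected size of the core. Concavity makes a $1/e$ training fraction nearly optimal for all learners at once. Whether a comparable law holds for information measures evaluated only on the pool remains open.

## A Lemmas

**Lemma 1.** *Let $N\ge3$. Let $\nu$ be a symmetric law on ordered pairs of distinct elements of $[N]$, with marginal $p$. Then*
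$$\frac{\mathrm{D_{KL}}(p\|\mathsf U)}{\log\frac N{N-1}}\le\frac{\mathrm{D_{KL}}(\nu\|\mathsf U)}{\log\frac N{N-2}}.$$

*Proof.* Put $r=N-1\ge2$, $\delta=\mathrm{D_{KL}}(p\|\mathsf U)$, $q=\sum_ip_i^2$ and $x=(Nq-1)/r$. Since every $p_i\le\frac12$, we have $x\in[0,1)$.

The law $\nu$ is supported off the diagonal, a set of $p\otimes p$-measure $1-q$. Hence $\mathrm{D_{KL}}(\nu\|p\otimes p)\ge-\log(1-q)$, and
$$\mathrm{D_{KL}}(\nu\|\mathsf U)=2\delta+\log\frac rN+\mathrm{D_{KL}}(\nu\|p\otimes p)\ge2\delta-\log(1-x).$$
Also $\log\frac N{N-2}=2\log(1+\frac1r)-\log(1-r^{-2})$. It therefore suffices to prove
$$\delta\le c\,\log\frac1{1-x},\qquad c=\frac{\log(1+1/r)}{-\log(1-r^{-2})}.\tag{4}$$
If $x=0$, then $p$ is uniform and Eq. (4) is trivial.

*Case 1: $x\ge r^{-2}$.* Jensen's inequality gives $\delta\le\log(Nq)=\log(1+rx)$. In the ratio $\log(1+rx)/\log\frac1{1-x}$, the numerator is concave, the denominator is convex, and both vanish at $0$. The ratio is therefore nonincreasing. It equals $c$ at $x=r^{-2}$, which proves Eq. (4).

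*Case 2: $x=s^2/r^2$ with $0<s<1$.* Let $y_i=Np_i-1$, and let $Y=y_i$ for a uniform $i$. Then $\mathbb EY=0$ and $\mathbb EY^2=s^2/r$. By Cauchy–Schwarz,
$$y_i^2=\Big(\sum_{j\ne i}y_j\Big)^2\le r\,(Ns^2/r-y_i^2),$$
so $|y_i|\le s$.

We have $\delta=\mathbb Eh(Y)$ for $h(y)=(1+y)\log(1+y)$. Let $Q$ be the quadratic that agrees with $h$ at $-s$ and is tangent to $h$ at $s/r$. Since $h'''<0$, the Hermite remainder formula gives, for $y\ge-s$ and some $\xi\ge-s$,
$$h(y)-Q(y)=\tfrac16h'''(\xi)(y+s)(y-s/r)^2\le0.$$
Let $Y^*$ equal $-s$ with probability $1/N$, and $s/r$ otherwise. It has the same first two moments as $Y$. Thus
$$\delta\le\mathbb EQ(Y)=\mathbb EQ(Y^*)=\frac{(1-s)\log(1-s)+(r+s)\log(1+s/r)}N=:F(s).$$

Put $L(s)=-\log(1-s^2/r^2)$. The functions $F,F',L,L'$ all vanish at $0$, and
$$F''(s)=\frac1{(1-s)(r+s)},\qquad L''(s)=\frac{2(r^2+s^2)}{(r^2-s^2)^2}.$$
Consequently
$$\Big(\log\frac{F''}{L''}\Big)'=\Big(\frac1{1-s}-\frac2{r-s}\Big)-\frac{2s}{r^2+s^2}+\frac1{r+s}.$$
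Because $r\ge2$, the bracket is at least $\frac s{(1-s)(2-s)}\ge\frac s2$, while $\frac{2s}{r^2+s^2}\le\frac s2$. So $F''/L''$ is increasing on $(0,1)$. Two applications of the monotone form of l'Hôpital's rule show that $F/L$ is increasing. Hence $F(s)/L(s)\le F(1)/L(1)=c$, which is Eq. (4). ∎

**Lemma 2.** *Start the chain $(G_v)$ of Definition 1 from any law on $m$-subsets of $[n]$, and let $d_v=\mathrm{D_{KL}}(P_{G_v}\|\mathsf U)$. Then $(d_v-d_{v+1})/(\tau_{v+1}-\tau_v)$ is nonnegative and nonincreasing in $v$.*

*Proof.* Each step maps the uniform law to the uniform law, so $d_{v+1}\le d_v$ by data processing.

Fix $v\le u-2$ and put $N=m+v+2\ge3$. Write $G_{v+1}=G_v\cup\{b\}$ and $G_{v+2}=G_{v+1}\cup\{a\}$. Given $G_v$ and $G_{v+2}$, both orders of insertion are equally likely. So the law of $(a,b)$ given $G_{v+2}$ is symmetric. For the uniformly started chain, this law is uniform on ordered pairs of distinct elements of $G_{v+2}$.

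The two chains have the same transitions. The divergence between their laws of $(G_v,G_{v+1},G_{v+2})$ is therefore $d_v$, and that for $(G_{v+1},G_{v+2})$ is $d_{v+1}$. Conditioning on $G_{v+2}$ in the chain rule gives
$$d_v-d_{v+2}=\mathbb E\,\mathrm{D_{KL}}(P_{a,b|G_{v+2}}\|\mathsf U),\qquad d_{v+1}-d_{v+2}=\mathbb E\,\mathrm{D_{KL}}(P_{a|G_{v+2}}\|\mathsf U).$$
Since $\tau_{v+2}-\tau_{v+1}=\log\frac N{N-1}$ and $\tau_{v+2}-\tau_v=\log\frac N{N-2}$, Lemma 1 yields
$$\frac{d_{v+1}-d_{v+2}}{\tau_{v+2}-\tau_{v+1}}\le\frac{d_v-d_{v+2}}{\tau_{v+2}-\tau_v}.$$
The right side is an average of the slopes at $v$ and $v+1$ with positive weights, and the claim follows. ∎

**Lemma 3.** *Let $f$ be a symmetric probability density with respect to $\mu^r$, and let $Y_1,Y_2,\dots$ be i.i.d. with law $\mu$. Let $M_v$ be the average of $f(Y_c)$ over the $r$-subsets $c$ of $[r+v]$. Put $\rho_v(f)=\mathbb E[M_0\log(M_0/M_v)]$. Then*
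$$0=\rho_0(f)\le\rho_v(f)\le r\log(v+1),\qquad\rho_v(f)\uparrow\int f\log f\,d\mu^r,\qquad\rho_v(f)=o(\log v).$$

*Proof.* The case $r=0$ is trivial. Otherwise we use two standard facts about U-statistics with integrable kernels [15, Chapter 5]. First, $M_v=\mathbb E[M_0\mid\mathcal F_v]$ for a decreasing sequence of $\sigma$-fields $\mathcal F_v$. Second, $M_v\to\mathbb EM_0=1$ almost surely.

We have $M_0\le\binom{r+v}rM_v\le(v+1)^rM_v$, which gives the upper bound. The negative part of $M_0\log(M_0/M_v)$ is at most $M_v$, so this variable is integrable. Conditioning on $\mathcal F_v$ gives
$$\rho_{v+1}(f)-\rho_v(f)=\mathbb E[M_v\log(M_v/M_{v+1})]\ge0,$$
since the middle expression is a KL divergence.

If $\mathbb E[M_0\log M_0]$ is finite, it exceeds $\rho_v(f)$ by $\mathbb E[M_v\log M_v]\ge0$. In every case, Fatou's lemma applied to $M_0\log(M_0/M_v)-M_0+M_v\ge0$ gives $\liminf_v\rho_v(f)\ge\mathbb E[M_0\log M_0]$. This identifies the limit.

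Finally, $M_0(\log(M_0/M_v))^+/\log(v+1)$ is at most $rM_0$ and tends to $0$ almost surely. Dominated convergence gives $\rho_v(f)=o(\log v)$. ∎

## B Proof of Theorem 1 and Corollaries 1 and 2

The set $G_v$ is uniform and independent of $D$. Given $T$, it is independent of $(W,D)$. Hence
$$I_v=I(T;W\mid D)-I(G_v;W\mid D)=\mathbb E[d_0-d_v],$$
where $d_v$ is the quantity of Lemma 2 for the random initial law $P_{T|W,D}$. Taking expectations in Lemma 2 proves the claim about slopes. The remaining claims of Theorem 1 follow from $I_0=\tau_0=0$.

For Corollary 1, the hypothesis depends on $(\sigma,\widetilde Z)$ only through $T$. So
$$I(\sigma;W\mid\widetilde Z,D)\le I(\sigma,\widetilde Z;W\mid D)=I_u\le(\tau_u/\tau_1)I_1,$$
and $\tau_u=\log(k+1)$. The output of the pointer learner is uniform on $n$ examples given $(\widetilde Z,D)$, and uniform on $m$ examples once $\sigma$ is also given. All three quantities then equal $\log(k+1)$.

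For Corollary 2, take $m=n-k$ and let the complement of $G_0$ have law $\nu$. The complement of $G_{k-j}$ then has law $\nu_j$, and $d_k=0$. By Lemma 2, $d_v$ is convex in $\tau_v$, so
$$d_{k-j}\le\frac{\tau_k-\tau_{k-j}}{\tau_k}\,d_0=\frac{\log(1-j/n)}{\log(1-k/n)}\,d_0.$$
For the stated extremizer, the two divergences are $-\log(1-j/n)$ and $-\log(1-k/n)$. ∎

## C Proof of Theorem 2

The right derivative $\phi'_+$ is nonincreasing, right-continuous and takes values in $[0,k]$. So there is a random variable $\Theta\in[0,\infty]$ with $\mathbb P(\Theta>t)=\phi'_+(t)/k$. It satisfies $\phi(t)=k\,\mathbb E\min(\Theta,t)$.

Let $\mu$ be uniform on $\mathbb R/\mathbb Z$. The learner independently draws $\Theta$, a uniform $k$-subset $J$ of its sample, and a uniform $\xi\in[0,1]$. It outputs $W=(\Theta,V)$, where
$$V=\sum_{i\in J}X_i+p\,\xi\pmod 1,\qquad p=e^{-k\Theta}\Big/\binom mk .$$
Since $\Theta$ is independent of $(T,D)$, we may compute the profile for fixed $\Theta$ and then average. Put $h_v=\log\big(\binom{m+v}k/\binom mk\big)$.

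Suppose $\Theta<\infty$. For a list $D$ of $N\ge m$ examples, let $g(N)=I(D;V)$. The set $J$ is a uniform $k$-subset of $[N]$, and $V$ is uniform on the circle. The conditional density of $V$ given $D$, evaluated at $V$, is $L/(p\binom Nk)$. Here $L$ counts the $k$-sets $J'$ with $V-\sum_{i\in J'}X_i\in[0,p]$ modulo $1$. Thus
$$g(N)=\mathbb E\log L+y_N,\qquad y_N=-\log\Big(p\binom Nk\Big).$$

The set $J$ is always counted, so $L\ge1$. Any other $J'$ contains an index outside $J$, so its sum is uniform and independent of $V$. Hence $\mathbb EL\le1+e^{-y_N}$. Jensen's inequality and $g\ge0$ give
$$y_N^+\le g(N)\le\log(1+e^{y_N})\le y_N^++\log2 .$$
For $N=m+v$ we have $I(T;V\mid D)=I(S;V)-I(D;V)=g(m)-g(m+v)$. Also $y_m=k\Theta$ and $y_{m+v}=k\Theta-h_v$. Therefore
$$\big|I(T;V\mid D)-\min(k\Theta,h_v)\big|\le\log2.\tag{5}$$

If $\Theta=\infty$, then $p=0$. The subset sums are almost surely distinct, so $V$ and $J$ determine each other given $D$. Then $I(T;V\mid D)=I(T;J)=h_v$, and Eq. (5) holds again.

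Averaging over $\Theta$ gives $|I_v-\phi(h_v/k)|\le\log2$. Finally, $h_v=\sum_{i=0}^{k-1}\log\frac{m+v-i}{m-i}$, so
$$0\le\frac{h_v}k-\tau_v\le\frac1k\sum_{i=0}^{k-1}\log\frac1{1-i/m}\le\frac mk\int_0^{k/m}\log\frac1{1-x}\,dx=\sum_{j\ge1}\frac{(k/m)^j}{j(j+1)}\le\frac km .$$
Monotonicity of $\phi$ completes the proof. ∎

## D Proof of Theorem 3

The function $\psi(t)=t/(1-e^{-t})$ is increasing and at least $1$ on $(0,\infty)$. We have
$$m\beta_v=\frac{m+v}vI_v=\psi(\tau_v)\frac{I_v}{\tau_v},\qquad\psi(\tau_1)=(m+1)\tau_1 .$$

**Upper bounds.** If $v'\ge v$, including $v'=\infty$, then $m\beta_{v'}\ge I_v$. If $v'\le v$, then Theorem 1 gives $m\beta_{v'}\ge\psi(\tau_1)I_v/\tau_v$. Thus, for every learner,
$$\beta_v\le\frac{m+v}v\,\beta_{v'}\quad(v'\ge v),\qquad\beta_v\le\frac{\psi(\tau_v)}{\psi(\tau_1)}\,\beta_{v'}\quad(v'\le v).\tag{6}$$
The larger of the two factors is $\gamma_m(v)$, which proves the upper bound in (b).

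For (a), suppose first that $u<\lceil(e-1)m\rceil$. Then $v^*=u$ and $\tau_u<1$. Only the second case of Eq. (6) arises, and its factor is at most $\psi(1)=e/(e-1)$.

Otherwise $v^*=\lceil(e-1)m\rceil$, and we claim that $\tau_{v^*}\le(m+1)\tau_1$. For $m=1$ this reads $\log3\le\log4$. For $m\ge2$, the inequality $\log(1+\frac1m)\ge\frac2{2m+1}$ gives
$$\tau_{v^*}\le\log\Big(e+\frac1m\Big)\le1+\frac1{em}\le1+\frac1{2m+1}\le(m+1)\tau_1.$$
Hence $\gamma_m(v^*)=(m+v^*)/v^*\le e/(e-1)$.

**Lower bound.** For the pointer learner with atomless $\mu$, we have $\beta_v/\beta_1=\psi(\tau_v)/\psi(\tau_1)$. This attains the second factor in Eq. (6).

For the first factor, let $\mu$ be uniform on $\{0,1\}$ and let $W$ be the parity of the training sample. Then $I(S;W)=\log2$. In a list of $m+v$ examples, let $W'$ be the parity of a second, independent uniform $m$-subset, and put $M=\binom{m+v}m$. Distinct subsets have equal parity with probability $\frac12$. By Jensen's inequality,
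$$I_v=H(W\mid D)\ge-\log\mathbb P(W=W')=\log2-\log(1+1/M).$$
Thus $\beta_v/\beta_\infty\ge\frac{m+v}v\big(1-\log_2(1+1/M)\big)$. Together, the two learners give the lower bound in (b).

The limit follows from $M\ge m+1$ and $(m+1)\tau_1\to1$. For $\alpha\le e-1$ it equals the strictly decreasing function $1+1/\alpha$. For $\alpha\ge e-1$ it equals the strictly increasing function $\psi(\log(1+\alpha))$. ∎

## E Proof of Theorem 4

Call a measurable subset of $\mathcal W\times\mathcal Z^j$ *$i$-thin* if all its sections in the coordinate $x_i$ are $\mu$-null. We use the following fact.

(∗) Let $\alpha$ be a finite measure, and let $\alpha_{-i}$ be its marginal without $x_i$. Every $(\alpha_{-i}\otimes\mu)$-null set is the union of an $i$-thin set and an $\alpha$-null set.

Indeed, by Fubini's theorem, the points $(w,x_{-i})$ whose section has positive measure form an $\alpha_{-i}$-null set.

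By (∗), we may take each $E_i$ to be $i$-thin. The learner is symmetric and the $E_i$ are unique up to $P$-null sets. So the law of $(W,S,K)$ is invariant under simultaneous permutation of $S$ and $K$.

For $0\le k\le m$, let $P^k$ be the restriction of $P$ to $\{K=[k]\}$. Let $P^k_j$ be its marginal on $(W,X_1,\dots,X_j)$, and put $\lambda_k=P^k_k$.

**Step 1: the examples outside the core have a joint density.** Let $j>k$. Since $P^k\ll Q_j$, the measure $P^k$ vanishes on $j$-thin sets. So does $P^k_j$, because a cylinder over a $j$-thin set is $j$-thin. By (∗), $P^k_j\ll P^k_{j-1}\otimes\mu$. Iterating over $j$ gives
$$P^k(dw,dx,dy)=f_k(w,x;y)\,\lambda_k(dw,dx)\,\mu^{m-k}(dy),\tag{7}$$
where $x\in\mathcal Z^k$ and $y\in\mathcal Z^{m-k}$. By permutation invariance, we may take $f_k$ symmetric in $x$ and symmetric in $y$. After a change on a $\lambda_k$-null set, $f_k(w,x;\cdot)$ is always a probability density.

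**Step 2: $\lambda_k$ is carried by an $i$-thin set for each $i\le k$.** Define
$$F_i=\big\{(w,x):\mu^{m-k}\{y:(w,x,y)\in E_i\}>0\big\}.$$
The measure $P^k$ is carried by $E_i$, so Eq. (7) shows that $\lambda_k$ is carried by $F_i$. Since $E_i$ is $i$-thin, Fubini's theorem shows that $F_i$ is $i$-thin.

**Step 3: the core can be recovered from $W$ and the pool.** Let $D$ consist of $N=m+v$ i.i.d. examples, and let $\widehat K\subseteq T$ be the positions of the core in $D$. For $c\subseteq[N]$ with $|c|=k\le m$, put
$$\Lambda_c(dw,dx)=\lambda_k(dw,dx_c)\prod_{i\notin c}\mu(dx_i).$$
By Eq. (7) and symmetry, for every $m$-set $t\supseteq c$,
$$\mathbb P(T=t,\widehat K=c,W\in dw,D\in dx)=\tbinom Nm^{-1}f_k(w,x_c;x_{t\setminus c})\,\Lambda_c(dw,dx).\tag{8}$$
If $i\in c\setminus c'$, then $\Lambda_c$ is carried by an $i$-thin set by Step 2, whereas $\Lambda_{c'}$ vanishes on every such set. The finitely many measures $\Lambda_c$ are therefore pairwise singular. By Eq. (8), $\widehat K$ is almost surely a function of $(W,D)$.

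**Step 4: the decomposition.** Write $k=|\widehat K|$ and $f=f_k(W,X_{\widehat K};\cdot)$. By Step 3, the posterior of $T$ is supported on the sets $t\supseteq\widehat K$, where
$$P_{T|W,D}(t)=\frac{f(X_{t\setminus\widehat K})}{\binom{N-k}{m-k}\,\bar f}.$$
Here $\bar f$ is the average of $f$ over all $(m-k)$-subsets of the examples outside $\widehat K$. Since $\binom Nm/\binom{N-k}{m-k}=\binom Nk/\binom mk$,
$$I_v=\mathbb E\log\Big[\tbinom NmP_{T|W,D}(T)\Big]=\mathbb E\log\frac{\binom Nk}{\binom mk}+\mathbb E\log\frac{f(X_{T\setminus\widehat K})}{\bar f}.$$
Given $(T,\widehat K,W,X_{\widehat K})$, Eq. (8) shows that $X_{T\setminus\widehat K}$ has density $f$, and that the $v$ test examples are independent of it with law $\mu^v$. The last term is therefore $\rho_v:=\mathbb E\rho_v(f)$, in the notation of Lemma 3 with $r=m-k$. This proves Eq. (3).

**Step 5: limits.** The law of $f$ does not depend on $v$. Lemma 3 and monotone convergence give $\rho_v\uparrow\mathbb E\int f\log f=\rho$. Since $\rho_v(f)\le m\log(v+1)$, dominated convergence gives $\rho_v=o(\log v)$.

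Eq. (3) now yields the expansion of $I_v-\mathbb E|K|\log v$, and also $I_v/\tau_v\to\mathbb E|K|$. The slopes $\kappa_v$ decrease to a limit by Theorem 1. As $\tau_v\to\infty$, this limit equals $\lim_v I_v/\tau_v=\mathbb E|K|$.

If $K=\emptyset$ almost surely, then $I_v=\rho_v\uparrow\rho=I(S;W)$. Otherwise $P$ gives positive mass to a thin set, which is null for $P_W\otimes\mu^m$. In that case $I(S;W)=\infty=\lim_vI_v$. ∎

## F Proof of Proposition 1

(a) Let $\pi(w,x_{-i})=\mu\{x_i:A(x)=w\}$. The set
$$E=\{(w,x):A(x)=w,\ \pi(w,x_{-i})=0\}$$
is $i$-thin, so $Q_i(E)=0$. Given $S_{-i}=x_{-i}$, the values $w$ with $\pi(w,x_{-i})>0$ are exactly the atoms of $W$, and $\pi$ gives their masses. Hence $P|_{E^c}$ has density $\mathbf 1\{A(x)=w,\ \pi>0\}/\pi$ with respect to $Q_i$. We may therefore take $E_i=E$.

(b) Fix $c\subseteq[m]$ and $i\notin c$. The example $X_i$ is independent of $(\Phi(S_c),S_{-i})$, and $E_i$ is $i$-thin. Thus
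$$\mathbb P(J=c,\ i\in K)\le\mathbb P\big((\Phi(S_c),S)\in E_i\big)=0.$$
A union bound over $c$ and $i$ completes the proof. ∎
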